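# Record counts and distribution-free changepoint tests under long-range dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests based on records are calibrated for independent observations, but the series they are applied to are often persistent. We develop the limit theory of record counts for stationary series with a Gaussian copula. If the correlation $r(k)$ tends to zero, at any rate, the number of records among $T$ observations is asymptotic to $\log T$. Under a regularity condition that still allows arbitrarily slow decay, the explicitly centered upper and lower record counts converge to independent Wiener processes, with the same scaling as for independent data. The CUSUM statistic based on upper minus lower records therefore keeps its Kolmogorov limit throughout this class, without any estimate of the dependence. Its limiting power against a change in location does not depend on the correlation either. The statistics based on upper records, or on upper plus lower records, keep their limit if and only if $r(k)\sqrt{\log k}\to0$. The results extend to any fixed number of correlated subseries.

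## 1 Introduction

A series sets an upper record when it exceeds all its earlier values, and a lower record when it falls below them. For independent and identically distributed (IID) continuous observations, the upper record indicators are independent, with mean $1/t$ at time $t$. Their sum up to time $T$ is thus asymptotically normal with mean and variance $\log T$ (Rényi 1962; Arnold et al. 1998). This distribution-free behavior underlies the trend tests of Foster and Stuart (1954) and the cumulative sum (CUSUM) changepoint tests of Castillo-Mateo (2022).

Independence is a serious restriction. In the temperature study of Castillo-Mateo (2022), only 58 of 365 daily subseries are kept, so that they are uncorrelated, and different years are still assumed independent. Yet long-term persistence is a standard rival explanation for apparent trends and changepoints (Cohn and Lins 2005; Berkes et al. 2006). Passing to ranks does not remove the difficulty. Under long memory, both the scaling and the limit of the Wilcoxon changepoint statistic depend on the memory parameter (Dehling et al. 2013).

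For stationary Gaussian sequences with rapidly decaying covariances, Haiman (1987) and Haiman and Puri (1993) coupled the records with those of an IID sequence. Falk et al. (2020) gave finite-sample formulas for Gaussian records, and the asymptotic record probability for series with an extremal index. Basrak et al. (2018) found the limit of the rescaled record times of weakly dependent regularly varying series. For fractional Gaussian noise, simulations suggest that record counts behave as in the IID case (Newman et al. 2010; Aliakbari et al. 2017), but we know of no central limit theorem that confirms this.

Much more is known about Gaussian maxima. They have the IID limit under the condition $r(k)\log k\to0$ of Berman (1964), and other limits appear under slower decay (Mittal and Ylvisaker 1975; McCormick 1980).

This paper determines how much Gaussian dependence the record tests tolerate. Record counts turn out to be considerably more stable than maxima. Their law of large numbers needs only $r(k)\to0$. For regular correlations, their fluctuations are those of IID data however slowly $r(k)$ decays. Only the centering changes, and the threshold for this change is $(\log k)^{-1/2}$. The change cancels between upper and lower records, which gives a test with one null distribution for short memory, long memory and much stronger dependence.

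The proofs do not approximate the series by an independent one. They express the record count through the running maximum and a Gaussian divergence, whose moments follow from a change of variables.

Section 2 gives the limit theorems, Section 3 derives the size and power of the tests, and Section 4 applies the results to specific models. Section 5 discusses limitations and open questions. The proofs are in the appendices.

## 2 Theory of records for dependent series

Let $(X_{t1},\dots,X_{tM})$, $t\ge1$, be a stationary Gaussian sequence with standard normal margins. The number $M$ of subseries is fixed; for example, $t$ may be the year and $m$ the day. Each subseries may be observed through its own unknown strictly increasing transformation, since this does not alter records. Write
$$r_{mm'}(k)=\operatorname{Cov}(X_{t+k,m},X_{tm'}).$$
Let $I_{tm}$ and $I^L_{tm}$ be the upper and lower record indicators, both equal to one at $t=1$. Let $N_{tm}$ and $N^L_{tm}$ be their cumulative sums. We omit $m$ for a single series.

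We use two conditions, each imposed for all $m,m'$.

**(C1)** $r_{mm'}(k)\to0$ as $k\to\infty$, and $|r_{mm'}(k)|<1$ unless $m=m'$ and $k=0$.

**(C2)** There is a Lipschitz function $a_{mm'}$ on $[0,\infty)$ such that
$$r_{mm'}(k)=a_{mm'}(\log k)+o\big((\log k)^{-1/2}\big),\qquad x\,a_{mm'}'(x)\to0,$$
as $k,x\to\infty$. Derivatives are understood almost everywhere.

For $M=1$, the second part of (C1) follows from the first. Condition (C2) holds with $a=0$ whenever $r(k)\sqrt{\log k}\to0$. It also admits arbitrarily slow decay, as Section 4 shows.

### 2.1 Law of large numbers

For a single series, put $R_t=\max_{s\le t}X_s$ and $\Delta_t=R_t-R_{t-1}$, and let $t^-$ be the last record time before $t$. On a finite horizon we can write $X_t=\langle e_t,g\rangle$, with unit vectors $e_t$ and a standard Gaussian vector $g$. Our starting point is the identity
$$\sum_{t=2}^TI_t\{1-r(t-t^-)\}=\frac{R_T^2-R_1^2}{2}+\frac12\sum_{t=2}^T\Delta_t^2-\delta. \tag{2.1}$$
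Here $\delta=\langle v,g\rangle-\operatorname{div}v$ is the Gaussian divergence of the vector field $v(g)=\sum_{t=2}^T\Delta_te_t$, and it has mean zero. The leading term on the right is $R_T^2/2\sim\log T$, which leads to the first result.

**Theorem 2.1.** *For every stationary Gaussian sequence with $r(k)\to0$,*
$$N_T/\log T\longrightarrow1\quad\text{in }L^p\text{ for every }p<\infty.$$

### 2.2 Functional central limit theorem

At the scale $\sqrt{\log T}$, the harmonic sum that centers the IID count has to be replaced by
$$c_m(t)=\sum_{k=1}^t\frac1k\left\{1+\log\frac{1-r_{mm}(t)}{1-r_{mm}(k)}\right\}. \tag{2.2}$$
Our main result shows that this is the only effect of the dependence at that scale.

**Theorem 2.2.** *Assume (C1) and (C2). As $T\to\infty$, the $2M$ processes*
$$\frac{N_{\lfloor T^\nu\rfloor,m}-c_m(\lfloor T^\nu\rfloor)}{\sqrt{\log T}},\qquad \frac{N^L_{\lfloor T^\nu\rfloor,m}-c_m(\lfloor T^\nu\rfloor)}{\sqrt{\log T}},\qquad \nu\in[0,1],$$
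*converge jointly in distribution, in the Skorokhod space, to $2M$ independent standard Wiener processes.*

## 3 Changepoint tests under dependence

We consider the three unweighted statistics of Castillo-Mateo (2022). Let $z_{km}$ be $I_{km}$, $I_{km}-I^L_{km}$ or $I_{km}+I^L_{km}$. For IID data and $k\ge2$, the respective means $E_0z_k$ are $1/k$, $0$ and $2/k$. The variances $\operatorname{Var}_0z_k$ are $(k-1)/k^2$, $2/k$ and $2(k-2)/k^2$. Set
$$S_t=\sum_{k=2}^t\sum_{m=1}^M(z_{km}-E_0z_k),\qquad \sigma_t^2=M\sum_{k=2}^t\operatorname{Var}_0z_k,$$
$$K_T=\frac1{\sigma_T}\max_{t\le T}\left|S_t-\frac{\sigma_t^2}{\sigma_T^2}S_T\right|.$$
We denote the three versions by $K_T^N$, $K_T^d$ and $K_T^s$. For independent IID subseries, each converges to the Kolmogorov variable $K=\sup_\nu|B(\nu)|$, where $B$ is a standard Brownian bridge.

### 3.1 Analysis of size

The centering (2.2) cancels in $K_T^d$, whereas it adds a deterministic drift to the other two statistics.

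**Theorem 3.1.** *Assume (C1) and (C2).*

*(i) $K_T^d\xrightarrow{\mathcal D}K$.*

*(ii) $K_T^N\xrightarrow{\mathcal D}K$ if and only if*
$$\sqrt{\log k}\,\sum_{m=1}^M\log\{1-r_{mm}(k)\}\longrightarrow0. \tag{3.1}$$
*The same equivalence holds for $K_T^s$. For $M=1$, condition (3.1) is $r(k)\sqrt{\log k}\to0$.*

Theorem 2.2 also shows that the Foster–Stuart statistic $(N_T-N_T^L)/\sqrt{2\log T}$ is asymptotically standard normal under (C1) and (C2).

### 3.2 Analysis of power

Suppose that records are computed from $X_{tm}+\mu_t$, where $\mu_t=\theta\Psi(t/T)$ and $\theta\ge0$. Let $\Psi:[0,1]\to[0,1]$ be nondecreasing, vanish on $[0,\tau]$ for some $0<\tau<1$, and satisfy $\Psi(1-)=1$. This covers both a linear drift and an abrupt shift after the changepoint $\lfloor\tau T\rfloor$.

**Theorem 3.2.** *Assume (C1) and (C2). For fixed $\theta$,*
$$K_T^d\xrightarrow{\mathcal D}\sup_{0\le\nu\le1}\big|B(\nu)-\theta\sqrt M\,\nu\big|.$$
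*If $\theta=\theta_T\to\infty$, then $K_T^d\to\infty$ in probability. Under (3.1), both statements hold for $K_T^N$, with $\sqrt{2M}$ in place of $\sqrt M$.*

The limiting power is therefore the same as for independent data.

## 4 Application to long-memory models

**Polynomial decay.** Fractional Gaussian noise with any Hurst index in $(0,1)$ has polynomially bounded correlations. So do stationary ARFIMA and Gegenbauer processes. Conditions (C1), (C2) and (3.1) hold, and all three tests keep their IID limits.

**Logarithmic decay.** Take $M=1$ and $r(k)=\kappa\{\log(k+e)\}^{-\gamma}$ for $k\ge1$, where $0<\kappa\le1$ and $0<\gamma<1$. This is a correlation function by Pólya's convexity criterion. It violates Berman's condition and satisfies (C2). Formula (C.5) below gives
$$c(T)=\log T+\{1+o(1)\}\frac{\kappa\gamma}{1-\gamma}(\log T)^{1-\gamma}+o(\sqrt{\log T}).$$
The representation (D.1) then yields the following limits under stationarity.

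| Decay | Limit of $K_T^N$ | Limit of $K_T^d$ |
|---|---|---|
| $\gamma>1/2$ | $K$ | $K$ |
| $\gamma=1/2$ | $\sup_\nu\lvert B(\nu)+\kappa(\sqrt\nu-\nu)\rvert$ | $K$ |
| $\gamma<1/2$ | $\infty$ | $K$ |

**Arbitrarily slow decay.** The mixtures $r(k)=\sum_{j\ge1}2^{-j}\{\log(k+e)\}^{-\gamma_j}$, with $0<\gamma_j\le1$, satisfy (C1) and (C2). If $\gamma_j$ decreases fast enough, $r(k)$ eventually exceeds any prescribed null sequence. Both conditions also hold whenever $r(k)$ eventually decreases to zero while $r(k)\log k$ increases, as in the work of Mittal and Ylvisaker. Indeed, linear interpolation in $\log k$ then gives $|xa'(x)|=O(a(x))$.

**Seasonal series.** Suppose the normal scores of a daily series form a stationary Gaussian sequence whose correlation $\varrho$ satisfies (C1) and (C2). Then so do the correlations $r_{mm'}(k)=\varrho(365k+m-m')$. The theorems apply to all 365 subseries, and the marginal distribution may differ from day to day.

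## 5 Discussion, conclusions and future work

Within the class (C1)–(C2), the test based on upper minus lower records is asymptotically free of both the marginal distributions and the correlations. Among the three statistics, it is the one to prefer when the strength of persistence is unknown. The other two share this property exactly under (3.1).

These results are asymptotic, with $M$ fixed and an effective sample size of order $\log T$. They do not guarantee an accurate level for a few decades of strongly correlated daily subseries, and we have not studied finite-sample accuracy. Weighted statistics and non-Gaussian copulas are not covered. We also do not know whether Theorem 3.1(i) holds under (C1) alone.

## Appendix A: Moments of a Gaussian divergence

The next lemma uses the finite-dimensional form of the change of variables of Ramer (1974). Related moment identities for divergences appear in Privault (2009). The form given here needs only first derivatives, which matters because our vector fields are piecewise linear.

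**Lemma A.1.** *Let $g$ be standard Gaussian in $\mathbb R^D$ and let $v:\mathbb R^D\to\mathbb R^D$ be Lipschitz. Let $A$ be its Jacobian matrix at $g$, and put $\delta=\langle v(g),g\rangle-\operatorname{tr}A$. Suppose a random variable $Q$ satisfies $|v(g)|\le Q$ and $|\operatorname{tr}A^k|\le Q^k$ for all $k\ge2$.*

*(i) For even $p$, $\|\delta\|_p\le C_p\|Q\|_p$, where $C_p$ depends only on $p$.*

*(ii) Consider a sequence of such fields, in any dimensions, with $Q$ bounded in every $L^p$. Suppose that, in probability, $|v(g)|^2+\operatorname{tr}A^2$ tends to a constant $\sigma^2$ and $\operatorname{tr}A^k\to0$ for each $k\ge3$. Then $\delta\xrightarrow{\mathcal D}N(0,\sigma^2)$.*

*Proof.* For small real $\lambda$, the map $x\mapsto x-\lambda v(x)$ is a bi-Lipschitz bijection. Its Jacobian determinant at $g$ is $\exp(-\sum_{k\ge1}\lambda^k\operatorname{tr}A^k/k)$. Changing variables in the integral of the Gaussian density gives
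$$E\exp\Big(\lambda\delta-\sum_{k\ge2}\lambda^k\alpha_k/k\Big)=1,$$
where $\alpha_2=|v(g)|^2+\operatorname{tr}A^2$ and $\alpha_k=\operatorname{tr}A^k$ for $k\ge3$. On a small complex disc, the integrand is analytic in $\lambda$ and bounded by a multiple of $e^{|g|^2/4}$. We may therefore compare Taylor coefficients.

Write $\exp(-\sum_{k\ge2}\lambda^k\alpha_k/k)=\sum_k\pi_k\lambda^k$. Then $\pi_0=1$, $\pi_1=0$ and $|\pi_k|\le C_kQ^k$. For every $p\ge1$,
$$\sum_{k=0}^p\frac{E(\delta^{p-k}\pi_k)}{(p-k)!}=0. \tag{A.1}$$
All moments of $\delta$ are finite. For even $p$, Hölder's inequality gives $\|\delta\|_p^p\le C_p\sum_{k=2}^p\|\delta\|_p^{p-k}\|Q\|_p^k$, which proves (i).

In (ii), $\pi_k$ converges in every $L^p$ to the coefficient of $\lambda^k$ in $e^{-\sigma^2\lambda^2/2}$. By (i) and induction in (A.1), the moments of $\delta$ converge to those of $N(0,\sigma^2)$. ∎

## Appendix B: Proof of Theorem 2.1

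From now on, $\ell=\log T$ with $T\ge2$, $p$ is even, and $\|G\|$ is the Frobenius norm of a matrix $G$. Constants $C$ may depend on the correlations and on parameters held fixed.

Denote the $2M$ sequences $\pm X_{tm}$ by $X_t^j=\langle e_t^j,g\rangle$, so that lower records become upper records. We call $(j,t)$ a record if sequence $j$ has an upper record at time $t$. We omit $j$ when it is fixed. By (C1), the correlations between distinct variables are bounded above by some $\rho\in[0,1)$. In particular, ties have probability zero.

For later use, in this appendix the records, $R_t$ and $\Delta_t$ refer to $X_t^j+\mu_t$, with deterministic $|\mu_t|\le\theta$. All bounds are uniform over such means for fixed $\theta$.

We use two standard results (Adler and Taylor 2007, Chapter 2). Slepian's inequality states that raising the correlations of a centered Gaussian vector, with variances fixed, makes its maximum stochastically smaller. Gaussian concentration gives
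$$P(|R_t-ER_t|>x)\le2e^{-x^2/2}. \tag{B.1}$$

Given $\varepsilon>0$, choose $q$ with $|r(k)|\le\varepsilon$ for $k\ge q$. Comparing $X_q,X_{2q},\dots$ with variables of constant correlation $\varepsilon$ gives $\liminf ER_t/\sqrt{2\log t}\ge\sqrt{1-\varepsilon}$. Also, $ER_t\le\sqrt{2\log t}+\theta$. Hence (B.1), with the Borel–Cantelli lemma along powers of two, yields
$$R_t/\sqrt{2\log t}\to1\quad\text{almost surely and in every }L^p. \tag{B.2}$$

Finally, let $Z,Z'$ be jointly Gaussian standard variables with correlation at most $\kappa\ge0$. Bounding the tail of their sum gives
$$P(Z\ge y,\ Z'\ge y)\le e^{-y^2/(1+\kappa)},\qquad y\ge0. \tag{B.3}$$

**Lemma B.1.** *Let $\Omega_n$ be the event that $t-s\ge\sqrt t$ for all distinct records $(i,t),(j,s)$ with $t>n$ and $s\le t$. Under (C1), $P(\Omega_n^c)\le Cn^{-1/C}$.*

*Proof.* Let $n$ be large, and consider a violation with $n<t\le2n$. Then $s>n/2$, so both record values are at least $\min_jR^j_{\lfloor n/2\rfloor}$. Fix $\varepsilon>0$. By (B.1) and (B.2), outside an event of probability $Cn^{-1/C}$ both $X_t^i$ and $X_s^j$ exceed $\sqrt{2(1-\varepsilon)\log n}$.

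There are $O(n^{3/2})$ candidate pairs, and all but $O(n)$ have correlation at most $1/4$. By (B.3), their total probability is at most
$$Cn^{1-2(1-\varepsilon)/(1+\rho)}+Cn^{3/2-8(1-\varepsilon)/5}.$$
Both exponents are negative for small $\varepsilon$. Summing over $n,2n,4n,\dots$ completes the proof. ∎

Fix one sequence, integers $1\le n<T$ and deterministic weights $|w_t|\le2$. The field $v=\sum_{n<t\le T}w_t\Delta_te_t$ is Lipschitz in $g$, and $\nabla\Delta_t=I_t(e_t-e_{t^-})$ almost everywhere. Its Jacobian matrix is thus $A=\sum w_tI_te_t(e_t-e_{t^-})^\top$, and its divergence is
$$\delta_{n,T}=\sum_{n<t\le T}w_t\big[\Delta_tX_t-I_t\{1-r(t-t^-)\}\big]. \tag{B.4}$$
By cyclicity of the trace, $\operatorname{tr}A^k=\operatorname{tr}G^k$, where $G$ is indexed by the record times in $(n,T]$ and
$$G_{ts}=w_t\langle e_t-e_{t^-},e_s\rangle .$$
Since $|\operatorname{tr}G^k|\le\|G\|^k$ for $k\ge2$, Lemma A.1 applies with $Q=2(R_T-R_n)+\|G\|$.

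**Lemma B.2.** *Under (C1), for every $\varepsilon>0$,*
$$\|\delta_{n,T}\|_p\le\varepsilon\|N_T-N_n\|_p+C_{p,\varepsilon}(1+\|R_T-R_n\|_p), \tag{B.5}$$
$$\|N_T-N_n\|_p\le C_p\big(1+\sqrt\ell\,\|R_T-R_n\|_{2p}\big). \tag{B.6}$$

*Proof.* Put $N'=N_T-N_n$, and choose $q$ with $|r(k)|\le\varepsilon$ for $k\ge q$. The map $t\mapsto t^-$ is injective on record times. Hence each column of $G$ has at most $4q$ entries larger than $4\varepsilon$ in modulus, and all entries are at most $4$ in modulus. It follows that
$$\|G\|\le8\sqrt{qN'}+4\varepsilon N'\le5\varepsilon N'+C_\varepsilon .$$
Lemma A.1(i) gives (B.5) after renaming $\varepsilon$.

With $w_t=1$, formula (B.4) gives
$$(1-\rho)N'\le|\delta_{n,T}|+(R_T-R_n)(|R_n|+|R_T|+\theta).$$
Apply (B.5) with $\varepsilon=(1-\rho)/2$, the Cauchy–Schwarz inequality and (B.2) to obtain (B.6). ∎

*Proof of Theorem 2.1.* Take $\mu_t=0$, $w_t=1$ and $n=1$. Then
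$$\Delta_tX_t=\tfrac12(R_t^2-R_{t-1}^2)+\tfrac12\Delta_t^2, \tag{B.7}$$
so (B.4) is the identity (2.1). Lemma B.2 gives $\|N_T\|_p=O(\ell)$ and then $\|\delta_{1,T}\|_p=o(\ell)$.

By (B.2), almost surely $R_T^2/2\sim\ell$ and $\max_{t\le T}\Delta_t=o(\sqrt\ell)$. Thus $\sum_{t\le T}\Delta_t^2=o(\ell)$. By Lemma B.1, almost surely $r(t-t^-)\to0$ along the infinitely many record times. The left side of (2.1) is therefore $\{1+o(1)\}N_T$. This proves convergence in probability, and the moment bounds give convergence in every $L^p$. ∎

## Appendix C: Proof of Theorem 2.2

Assume (C1) and (C2), with $\mu_t=0$. Each function $a_{mm'}$ tends to zero, so we may truncate it to ensure $|a_{mm'}|\le1/2$. For a fixed sequence, put
$$h(x)=\{1-a(x)\}x,\qquad b(x)=\sqrt{2h(x)}.$$
Then $h'$ is bounded and $|b'(x)|\le C/\sqrt x$.

### C.1 Record values and gaps

The first assertion below is of the type proved by Mittal and Ylvisaker (1976) under other hypotheses. The device of subtracting the sample mean is taken from McCormick (1980).

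**Lemma C.1.** *Almost surely, $R_t-b(\log t)\to0$, and $t-t^-\ge\frac12te^{-\sqrt{\log t}}$ for all large record times $t$. Moreover, $\sup_t\|R_t-b(\log t)\|_p<\infty$.*

*Proof.* Let $n$ run through the powers of two. Put $u=\sqrt{\log n}$, $a_n=a(\log n)$ and
$$\psi(k)=\frac1u+\frac{\log(2n/k)}{u^2}.$$
For each $\varepsilon>0$ there is a $q$ such that, for large $n$,
$$|r(k)-a_n|\le\varepsilon\psi(k),\qquad q\le k\le2n. \tag{C.1}$$
For $k\ge\sqrt n$ this follows from (C2). For $k<\sqrt n$ it follows from (C1), because $\psi(k)\ge1/2$.

Let $\bar X$ be the mean of $X_1,\dots,X_{2n}$. Averaging (C.1) gives $\operatorname{Cov}(X_s,\bar X)=a_n+o(1/u)$, uniformly in $s\le2n$. Hence, again uniformly,
$$\operatorname{Cov}(X_s-\bar X,X_t-\bar X)=r(t-s)-a_n+o(1/u).$$
We can thus write $X_s=\bar X+\omega_sZ_s$, with $Z_s$ standard normal and $\omega_s=\sqrt{1-a_n}+o(1/u)$.

Fix $0<\eta<1/8$, and put $\varepsilon=\eta/16$ and $y=\sqrt2u-\eta$. For a suitable $q$ and large $n$,
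$$\operatorname{Corr}(Z_s,Z_t)\le\varepsilon\psi(|t-s|),\qquad |t-s|\ge q. \tag{C.2}$$
For such pairs, (B.3) and $1/(1+\kappa)\ge1-\kappa$ give
$$P(Z_s\ge y,\ Z_t\ge y)\le e^{-y^2+2\varepsilon u}(2n/|t-s|)^{2\varepsilon}. \tag{C.3}$$
We bound the probabilities of three events.

(a) The event $\max_{s\le2n}Z_s>\sqrt2u+\eta$ has probability at most $2e^{-\eta u}$, by a union bound.

(b) Consider the event that $Z_s,Z_t\ge y$ for some $s,t\le2n$ with $q\le t-s\le ne^{-u}$. Summing (C.3) bounds its probability by $Ce^{(3\eta+4\varepsilon-1)u}\le Ce^{-u/2}$.

(c) Consider the event $\max_{s\le n/2}Z_s\le\sqrt2u-3\eta$. Put $J=\lceil e^{\eta u}\rceil$ and $n_1=\lfloor n/(4qJ)\rfloor$. In $[1,n/2]$, choose $J$ blocks at mutual distance at least $qn_1$, each an arithmetic progression with $n_1$ terms and step $q$. By (C.2), correlations between blocks are at most $\kappa=2\varepsilon/u$.

Apply Slepian's inequality with the comparison variables $\sqrt\kappa\,\xi+\sqrt{1-\kappa}\,Z_s'$. Here $Z'$ has the law of $Z$ within each block, its blocks are independent, and $\xi$ is an independent standard normal variable. Since $(\sqrt2u-2\eta)/\sqrt{1-\kappa}<y$, the event has probability at most
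$$P(\sqrt\kappa\,\xi<-\eta)+\prod_{\text{blocks}}P(U=0), \tag{C.4}$$
where $U$ counts the indices in a block with $Z_s\ge y$.

For large $n$, we have $n_1e^{-y^2/2}\ge1$ and $EU\ge n_1e^{-y^2/2}/(Cu)$. By (C.3),
$$EU^2\le n_1e^{-y^2/2}+Cn_1^2e^{-y^2+2\varepsilon u}J^{2\varepsilon}\le Cn_1^2e^{-y^2+4\varepsilon u}.$$
Therefore $P(U>0)\ge(EU)^2/EU^2\ge e^{-\eta u/2}$ for large $n$. The bound (C.4) is then at most $e^{-4\eta u}+\exp(-e^{\eta u/2})$.

All three bounds are summable along powers of two, so almost surely these events occur only finitely often. Also $\bar X\to0$ almost surely, by the ergodic theorem and $\operatorname{Var}\bar X\to0$. Letting $\eta$ decrease to zero along a sequence in (a) and (c) gives $R_t=b(\log n)+o(1)$, uniformly for $n/2\le t\le2n$. This proves the first assertion. Together with (B.1), it shows that $ER_t-b(\log t)$ is bounded, and the moment bound follows.

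Finally, suppose that a record time $t\in(n,2n]$ has $t-t^-\le ne^{-u}$, with $n$ large. Then $t^-\ge n/2$, so both $Z_t$ and $Z_{t^-}$ equal $\sqrt2u+o(1)$ and exceed $y$. Lemma B.1 gives $t-t^-\ge q$. Thus event (b) occurs, which is impossible for large $n$. ∎

### C.2 Reduction to the divergence

Put $\phi=-\log(1-a)$ and
$$\beta(x)=-\int_0^xz\phi'(z)\,dz=\int_0^x\{\phi(z)-\phi(x)\}\,dz.$$
The derivative $\beta'$ is bounded, and $\beta(x)=o(x)$. Substituting (C2) into (2.2) gives
$$c(t)=\log t+\beta(\log t)+o(\sqrt{\log t}). \tag{C.5}$$
Let $\delta_t=\delta_{1,t}$ be the divergence (B.4) with weights $w_s=1/\{1-a(\log s)\}$, and set $\delta_1=0$.

**Lemma C.2.** $\max_{t\le T}|N_t-c(t)+\delta_t|=o_P(\sqrt\ell)$.

*Proof.* By Lemma C.1, $\log(s-s^-)=\log s+O(\sqrt{\log s})$ along record times. Hence (C2) gives, almost surely along these times,
$$w_s\{1-r(s-s^-)\}=1+o\big((\log s)^{-1/2}\big).$$
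Since $EN_s=O(\log s)$, summation by parts gives $E\sum_{s=2}^TI_s/\sqrt{\log s}=O(\sqrt\ell)$. Thus, uniformly in $t\le T$,
$$\sum_{s=2}^tw_sI_s\{1-r(s-s^-)\}=N_t+o_P(\sqrt\ell).$$

For the other part of (B.4), we use (B.7). Almost surely $\Delta_s\to0$, so $\sum_{s\le t}\Delta_s^2=o(\sqrt{\log t})$. Also $R_s^2/2=h(\log s)+\zeta_s$, with $\zeta_s=o(\sqrt{\log s})$. Because $|w_{s+1}-w_s|=O(1/(s\log s))$, summation by parts gives $\sum_{s=2}^tw_s(\zeta_s-\zeta_{s-1})=o(\sqrt{\log t})$. Therefore, almost surely,
$$\sum_{s=2}^tw_s\Delta_sX_s=\int_0^{\log t}\frac{h'(x)}{1-a(x)}\,dx+o(\sqrt{\log t}).$$
The integrand equals $1-x\phi'(x)$, so (C.5) completes the proof. ∎

### C.3 Convergence to Wiener processes

Consider all the sequences together, with the field
$$v=\sum_j\sum_{n<t\le T}w_{jt}\Delta_t^je_t^j,\qquad |w_{jt}|\le2.$$
The matrix $G$ is now indexed by the $N^*$ records $(j,t)$ with $n<t\le T$, and
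$$G_{(i,t),(j,s)}=w_{it}\langle e^i_t-e^i_{t^-},e^j_s\rangle,$$
where $t^-$ refers to sequence $i$. Lemma A.1 applies with $Q=2\sum_j(R^j_T-R^j_n)+\|G\|$.

Define $G_0$ by the same formula, but treating the vectors $e_t^j$ as orthonormal. When records are ordered by time, $G_0$ is triangular with diagonal $(w_{jt})$. Moreover, $\|G_0\|^2\le8N^*$.

**Lemma C.3.** *Fix $0<\nu_0<1$. On $\Omega_n$,*
$$\|G-G_0\|^2\le o(1)\{N^*+(N^*)^2/\ell\},$$
*where $o(1)$ is deterministic and uniform over the weights and over $T^{\nu_0}/2\le n<T$.*

*Proof.* Fix a column $(j,s)$ and a sequence $i$. On $\Omega_n$, every other record up to time $T$ lies at a distance between $\sqrt n$ and $T$ from $s$. At most two rows $(i,t)$ satisfy $t^-\le s\le t$, and their entries in $G-G_0$ are $o(1)$ by (C1).

In every other row, $t$ and $t^-$ lie on the same side of $s$. By (C2), the entry is $\pm w_{it}$ times the increment of a function $a_{mm'}$ between $\log|t^--s|$ and $\log|t-s|$, plus $o(\ell^{-1/2})$. On each side of $s$ the function is fixed, and these intervals are nonoverlapping subintervals of $[\frac12\log n,\ell]$. The total variation of $a_{mm'}$ on that interval is $o(1)$, because $xa'_{mm'}(x)\to0$.

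The squared entries in the column therefore sum to at most $o(1)(1+N^*/\ell)$. Summing over the columns proves the lemma. ∎

*Proof of Theorem 2.2.* We first bound moments. Put $\Lambda=\sqrt\ell+\log(T/n)$, so that $\Lambda\le C\ell$. Lemma C.1 and the bound on $b'$ give $\|R_T-R_n\|_p\le C\Lambda/\sqrt\ell$ for every $p$. By (B.6), $\|N^*\|_p\le C\Lambda$.

Suppose $n\ge T^{\nu_0}/2$. Using Lemma C.3 on $\Omega_n$ and $\|G\|\le4N^*$ on its complement, we obtain
$$\|Q\|_p\le C\big\{\Lambda/\sqrt\ell+\sqrt\Lambda+\Lambda P(\Omega_n^c)^{1/(2p)}\big\}\le C\sqrt\Lambda. \tag{C.6}$$
With $\nu_0=1/2$, Lemma A.1(i) gives
$$\|\delta_T-\delta_n\|_p\le C\{\sqrt{\log T}+\log(T/n)\}^{1/2} \tag{C.7}$$
for $n\ge\sqrt T/2$. For smaller $n$, split $(n,T]$ at $\lfloor T^{1/2}\rfloor,\lfloor T^{1/4}\rfloor,\dots$. The resulting bounds sum to at most $C\sqrt\ell$. Thus (C.7) holds for all $1\le n<T$.

*Tightness.* Let $k=\lceil\log_2T\rceil$, and consider the polygonal line through the points $(i/k,\delta_{2^i}/\sqrt k)$, $0\le i\le k$. By (C.7), its increment between grid points at distance $x\ge1/k$ has eighth moment at most $C(k^{-1/2}+x)^4\le Cx^2$. Kolmogorov's criterion gives tightness in $\mathcal C[0,1]$.

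Lemma C.2 transfers this to $N_t-c(t)$ sampled at powers of two. Between consecutive powers of two, $N_t$ is monotone and, by (C.5), $c(t)$ oscillates by $o(\sqrt\ell)$ uniformly. Hence the processes in the theorem are tight, and every limit is continuous and starts at zero.

*Identification of the limit.* Take $0<\nu_0<\dots<\nu_J=1$ and coefficients $|\lambda_{jl}|\le1$. Put $n=\lfloor T^{\nu_0}\rfloor$ and
$$w_{jt}=\lambda_{jl}w_t^j\quad\text{for }T^{\nu_{l-1}}<t\le T^{\nu_l},$$
where $w_t^j$ is the weight used in Lemma C.2. The divergence of $v$ is then the corresponding linear combination of increments of the processes $\delta^j$.

Since $w_t^j\to1$, Theorem 2.1 gives
$$\frac{\operatorname{tr}G_0^2}{\ell}\xrightarrow{P}\sigma^2=\sum_{j,l}\lambda_{jl}^2(\nu_l-\nu_{l-1}),\qquad \operatorname{tr}G_0^k=O_P(\ell).$$
We have $\|G_0\|=O_P(\sqrt\ell)$, and Lemmas B.1 and C.3 give $\|G-G_0\|=o_P(\sqrt\ell)$. For each $k\ge2$, it follows that
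$$|\operatorname{tr}G^k-\operatorname{tr}G_0^k|\le(\|G_0\|+\|G-G_0\|)^k-\|G_0\|^k=o_P(\ell^{k/2}).$$
On $\Omega_n$, the vectors attached to distinct records in $(n,T]$ have inner products $o(1)$, uniformly. Hence
$$|v|^2\le4\sum_{j,t}(\Delta_t^j)^2+o(1)\Big(\sum_{j,t}\Delta_t^j\Big)^2=o_P(\ell).$$

Together with (C.6), these estimates verify the hypotheses of Lemma A.1(ii) for $v/\sqrt\ell$. Its divergence therefore converges to $N(0,\sigma^2)$. By the Cramér–Wold device and Lemma C.2, every limit process has the increments of $2M$ independent Wiener processes on $(0,1]$. Continuity at zero completes the proof. ∎

## Appendix D: Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* We have $\sigma_t^2=\chi M\log t+O(1)$, with $\chi=1$ for $K_T^N$ and $\chi=2$ otherwise. Thus $\sigma^2_{\lfloor T^\nu\rfloor}/\sigma_T^2=\nu+O(1/\ell)$ uniformly. For $K_T^d$ the centerings cancel, and (i) follows from Theorem 2.2 and the continuous mapping theorem.

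For (ii), let $\phi$ and $\beta$ now denote the sums over $m$ of the functions in Section C.2. Condition (3.1) is equivalent to $\phi(x)=o(x^{-1/2})$. By Theorem 2.2 and (C.5), both $K_T^N$ and $K_T^s$ have the form
$$K_T=\|B_T+f_T\|_\infty+o_P(1),\qquad f_T(\nu)=\frac{\chi\{\beta(\nu\ell)-\nu\beta(\ell)\}}{\sigma_T}, \tag{D.1}$$
where $B_T\xrightarrow{\mathcal D}B$. Under (3.1), $\beta(x)=o(\sqrt x)$, so $\|f_T\|_\infty\to0$. This proves sufficiency.

Conversely, suppose $K_T\xrightarrow{\mathcal D}K$. A Skorokhod representation for $B_T$ shows that $\|B+f_T\|_\infty\xrightarrow{\mathcal D}K$. Hence $\|f_T\|_\infty$ is bounded, and uniform integrability gives $E\|B+f_T\|_\infty\to EK$. By symmetry of $B$,
$$E\|B+f_T\|_\infty=\tfrac12E\big(\|B+f_T\|_\infty+\|B-f_T\|_\infty\big)\ge E\max(K,\|f_T\|_\infty).$$
Since $P(K<\varepsilon)>0$ for every $\varepsilon>0$, it follows that $\|f_T\|_\infty\to0$.

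Taking $\nu=1/2$ and using that $\beta'$ is bounded, we get
$$\frac{\beta(x)}x-\frac{\beta(2x)}{2x}=o(x^{-1/2})$$
as $x\to\infty$ through real values. Summing over $x,2x,4x,\dots$ and using $\beta(x)/x\to0$ gives $\beta(x)=o(\sqrt x)$. Finally, $\phi'(x)=-\beta'(x)/x$ and $\phi(\infty)=0$, so
$$\phi(x)=-\frac{\beta(x)}x+\int_x^\infty\frac{\beta(z)}{z^2}\,dz=o(x^{-1/2}).\qquad∎$$

*Proof of Theorem 3.2.* Fix $\theta$ and one subseries, and put $n=\lfloor\tau T\rfloor$. Let $R_t$ and $N_t$ refer to $X_t+\mu_t$. Lemma C.1 gives
$$R_n=b(\ell)+o_P(1),\qquad R_T\le b(\ell)+\theta+o_P(1).$$
By stationarity, the maximum of the last $\lfloor\varepsilon T\rfloor$ observations is at least $b(\ell)+\theta\Psi(1-\varepsilon)+o_P(1)$. Hence $R_T-R_n\to\theta$ in probability. This difference is at most $\theta$ plus the corresponding difference for $X$, so it is bounded in every $L^p$.

Take $w_t=1$. Lemma B.2 gives $\|N_T-N_n\|_2=O(\sqrt\ell)$ and then $\delta_{n,T}=o_P(\sqrt\ell)$. Uniformly over record times in $(n,T]$, we have $X_t=\sqrt{2\ell}\{1+o_P(1)\}$ and, by Lemma B.1, $r(t-t^-)=o_P(1)$. Formula (B.4) therefore yields
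$$N_T-N_n=\theta\sqrt{2\ell}+o_P(\sqrt\ell). \tag{D.2}$$
Because $\mu_t$ is nondecreasing, every lower record of $X+\mu$ is a lower record of $X$. Applying (D.2) to $-X$ with $\theta=0$ shows that there are $o_P(\sqrt\ell)$ of them in $(n,T]$.

For $K_T^d$, the process $S_t/\sigma_T$ thus coincides with its null version up to time $n$, and $\sigma_n/\sigma_T\to1$. After $n$ it is nondecreasing up to a uniform error $o_P(1)$, with total increase $\lambda+o_P(1)$, where $\lambda=\theta\sqrt M$. The part of the maximum defining $K_T^d$ over $t\le n$ converges to $\sup_\nu|B(\nu)-\lambda\nu|$, which is at least $\lambda$. The part over $t>n$ is at most $\lambda+o_P(1)$. This proves the limit.

For consistency, note that
$$K_T^d\ge\{(\sigma_n^2/\sigma_T^2)S_T-S_n\}/\sigma_T.$$
The right side is nondecreasing in $\theta$, and for fixed $\theta$ it converges in probability to $\lambda$. It therefore diverges when $\theta_T\to\infty$. Under (3.1), the same arguments apply to $K_T^N$ with $\lambda=\theta\sqrt{2M}$. ∎
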